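\documentclass[a4paper,11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\xo}{\mathring{x}}
\newcommand{\zo}{\mathring{z}}
\newcommand{\sigo}{\mathring{\sigma}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\relu}{relu}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{A Short Proof that Backward Mode Algorithmic Differentiation Yields
Clarke Gradients of Abs-Smooth Functions under LIKQ}
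\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the backward mode of algorithmic differentiation (AD) meets an absolute
value at zero, it substitutes a slope from $[-1,1]$ and carries on.
Baumg\"artner and Bethke proved that the result is an explicit convex
combination of gradients of smooth models, and that it is a Clarke gradient
whenever the linear independence kink qualification (LIKQ) holds.

This note gives a short proof of their theorem from calculus and linear algebra.
The convex combination is read off from a determinant in which each slope
occupies a single column, and LIKQ is used only to solve one linear system.
Their description of the limiting gradients and their theorem on batch gradients
of ReLU networks follow in a few more lines.
The data need only be once, rather than twice, continuously differentiable.
\end{abstract}

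\section{Introduction}

Methods for non-smooth optimization, including those used to train neural
networks, typically ask for a generalized gradient at each iterate.
In practice this vector is supplied by the backward mode of algorithmic
differentiation (AD), see~\cite{GW08}, which applies the chain rule whether or
not the elementary operations are differentiable.
The result can be wrong.
Kakade and Lee in~\cite{KL18} give the example $\relu(x)-\relu(-x)=x$, for which
the convention $\relu'(0)=0$ produces the derivative $0$ at the origin.

Bolte and Pauwels in~\cite{BP21} confine such failures to a nullset for a large
class of programs.
Correctness at a given point requires more structure.
For networks with a bias in every neuron, Lee, Park and Aiken
in~\cite[Theorem~3.6]{LPA23} show that one-sided derivatives of the activations
lead to limiting gradients.
Park, Chun and Lee in~\cite{PCL24} give further sufficient conditions, which
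cover minibatches and shared biases.
For general abs-smooth functions, i.e., compositions of smooth functions and
absolute values, Baumg\"artner and Bethke in~\cite[Theorem~9]{BB24} prove that
every choice of slopes from $[-1,1]$ yields a Clarke gradient under the linear
independence kink qualification (LIKQ) of Griewank and Walther~\cite{GW16}.

Their proof appears to be the only one in this generality, and it has three
technical parts.
A block matrix computation transfers the rank condition to all neighboring
signatures~\cite[Lemma~4]{BB24}.
A Taylor estimate, uniform on a ball, shows that the definite ones among these
signatures are attained~\cite[Lemma~6]{BB24}.
Finally, a backward induction over the adjoint variables, carrying weighted sums
over all definite signatures, expresses the output of AD as a convex combination.

The purpose of this note is to prove the full theorem without these three
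computations.
The plan of reaching the definite signatures along rays and then interpolating
is kept from~\cite{BB24}, but each step is reduced to one observation.
First, the equation for the directional derivative of the switching variables
becomes linear once its active components are prescribed, and LIKQ says precisely
that the resulting system is always solvable.
No rank condition at another signature or another point is needed.
Second, the output of AD is a determinant in which each slope appears in only one
column, so it is affine in each slope.

Both observations have antecedents.
The directional derivative is the local form of Griewank's piecewise
linearization~\cite{Gri13}, and treating the active switching variables as free
variables under LIKQ goes back to~\cite{GW16}.
For piecewise linear maps without nested absolute values, Griewank, Bernt, Radons
and Streubel in~\cite[proof of Proposition~4.1]{GBRS15} realize all sign patterns
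under LIKQ and vary one sign at a time in a Jacobian determinant, in order to
prove invertibility.
Here a bordered determinant represents the gradient itself, at any depth of
nesting.

Section~\ref{sec:absnormal} fixes the notation and contains the only use of LIKQ.
Section~\ref{sec:gradients} proves the theorem and then identifies the limiting
gradients.
Section~\ref{sec:nns} treats batch gradients of neural networks.

\section{Abs-normal Form, Directional Derivatives and LIKQ}
\label{sec:absnormal}

The setting is that of~\cite{BB24}, with $C^1$ in place of $C^2$.
Let $f\in C^1(\R^{n+s+s})$ and $c\in C^1(\R^{n+s+s};\R^s)$, and assume that the
Jacobians of $c$ with respect to its second and third argument are strictly lower
triangular at all points $(x,\abs{z},z)$.
Then $c_i(x,\abs{z},z)$ does not depend on $z_i,\dots,z_s$.
Forward substitution therefore gives a unique, locally Lipschitz continuous
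solution $z[x]$ of the \emph{switching equation} $z=c(x,\abs{z},z)$.
The function
\[
    \varphi(x)\coloneqq f(x,\abs{z[x]},z[x])
\]
is called \emph{abs-smooth}, with \emph{evaluation procedure} $(f,c)$.

Fix $\xo\in\R^n$ and put $\zo\coloneqq z[\xo]$ and $\sigo\coloneqq\sign(\zo)$.
Let $a,b,d$ be the gradients of $f$, and $Z,L,M$ the Jacobians of $c$, with
respect to the first, second and third argument at $(\xo,\abs{\zo},\zo)$.
The indices in $\alpha\coloneqq\{i\mid\zo_i=0\}$ are called \emph{active}, and
$P\colon\R^s\to\R^{\alpha}$ is the projection onto them.
The set of \emph{definite signatures} compatible with $\sigo$ is
\[
    \D\coloneqq\{\sigma\in\{-1,1\}^s\mid
    \sigma_i=\sigo_i\text{ for all }i\notin\alpha\}.
\]
Its convex hull is the box of all slopes $\xi$ that an AD tool may assign to the
absolute values: $\xi_i\in[-1,1]$ for $i\in\alpha$, and $\xi_i=\sigo_i$
otherwise.

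For $\xi\in\conv\D$ let $\Xi\coloneqq\diag(\xi)$ and
\[
    A_\xi\coloneqq I_s-M-L\Xi .
\]
This matrix is lower triangular with unit diagonal, so $\det A_\xi=1$.
Since $\Xi\zo=\abs{\zo}$, the implicit function theorem gives a locally unique
$C^1$ solution $z_\xi[x]$ of $z=c(x,\Xi z,z)$ near $(\xo,\zo)$, whose Jacobian at
$\xo$ is $A_\xi^{-1}Z$.
With the slopes $\xi$, AD returns the gradient at $\xo$ of the
\emph{smooth model} $\varphi_\xi(x)\coloneqq f(x,\Xi z_\xi[x],z_\xi[x])$.
By the chain rule,
\begin{equation}\label{eq:ad}
    \nabla\varphi_\xi(\xo)^Tv=a^Tv+(\Xi b+d)^TA_\xi^{-1}Zv
    \qquad\text{for all }v\in\R^n.
\end{equation}
By local uniqueness and the continuity of $z[\cdot]$, there is an open
neighborhood $U$ of $\xo$ on which the inactive components of $z[\cdot]$ keep
their signs, all $\varphi_\sigma$ with $\sigma\in\D$ are $C^1$, and
\begin{equation}\label{eq:agree}
    \diag(\sigma)z[x]=\abs{z[x]}
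    \quad\Longrightarrow\quad
    z[x]=z_\sigma[x]\ \text{ and }\ \varphi(x)=\varphi_\sigma(x).
\end{equation}

The non-smooth map $z[\cdot]$ itself can be differentiated along rays.
If a curve leaves $\zo$ with right derivative $w$, then its componentwise
absolute value has the right derivative
\[
    \rho(w)\coloneqq\diag(\sigo)w+P^T\abs{Pw},
\]
whose entries are $\abs{w_i}$ for $i\in\alpha$ and $\sigo_iw_i$ otherwise.
Applying this and the chain rule to $z_1,\dots,z_s$ in turn gives
$z[\xo+tv]=\zo+t\,w[v]+o(t)$ as $t\searrow0$, where $w[v]$ solves
\begin{equation}\label{eq:dir}
    w=Zv+L\rho(w)+Mw .
\end{equation}
This solution is unique, again by forward substitution.

\begin{definition}[LIKQ]
    The evaluation procedure $(f,c)$ satisfies the \emph{linear independence kink
    qualification} at $\xo$ if $PA_{\sigo}^{-1}Z$ has full row rank.
\end{definition}

Equation~\eqref{eq:dir} is non-linear only through $\abs{Pw}$.
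This suggests prescribing $Pw$ and solving for $v$.

\begin{lemma}\label{lem:onto}
    Under LIKQ, for every $p\in\R^\alpha$ there is $v\in\R^n$ with $Pw[v]=p$.
\end{lemma}

\begin{proof}
    Choose $v$ such that $w\coloneqq A_{\sigo}^{-1}(Zv+LP^T\abs{p})$ satisfies
    $Pw=p$.
    This is a linear system for $v$ with the surjective matrix
    $PA_{\sigo}^{-1}Z$, hence solvable.
    Then $A_{\sigo}w=Zv+LP^T\abs{Pw}$, which is~\eqref{eq:dir}, so $w=w[v]$.
\end{proof}

\section{Generalized Gradients from the Backward Mode under LIKQ}
\label{sec:gradients}

This section compares the vectors~\eqref{eq:ad} with the following generalized
derivatives.

\begin{definition}[limiting and Clarke gradients]\label{def:clarke}
    For a locally Lipschitz continuous function $\varphi$, the set
    $\partial_L\varphi(\xo)$ of \emph{limiting gradients} consists of all limits
    of sequences $\nabla\varphi(x_k)$, where $x_k\to\xo$ and $\varphi$ is
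    differentiable at each $x_k$.
    The set of \emph{Clarke gradients} is
    $\partial_C\varphi(\xo)\coloneqq\conv\partial_L\varphi(\xo)$.
\end{definition}

Neither of the next two lemmas requires LIKQ.

\begin{lemma}\label{lem:ray}
    Let $\sigma\in\D$ and $v\in\R^n$ satisfy $\sign(Pw[v])=P\sigma$.
    Then $\varphi$ is differentiable at $\xo+tv$ for all small $t>0$, and
    $\nabla\varphi(\xo+tv)\to\nabla\varphi_\sigma(\xo)$ as $t\searrow0$.
\end{lemma}

\begin{proof}
    For small $t>0$ the vector $z[\xo+tv]=\zo+t\,w[v]+o(t)$ has sign $\sigma$.
    By continuity, $z[\cdot]$ has sign $\sigma$ on a neighborhood of $\xo+tv$.
    There $\varphi$ coincides with the $C^1$ function $\varphi_\sigma$
    by~\eqref{eq:agree}.
\end{proof}

\begin{lemma}\label{lem:affine}
    On $\conv\D$, the map $\xi\mapsto\nabla\varphi_\xi(\xo)$ is affine in each
    $\xi_i$ separately.
\end{lemma}

\begin{proof}
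    Since $\det A_\xi=1$, the Schur complement formula turns~\eqref{eq:ad} into
    \[
        \nabla\varphi_\xi(\xo)^Tv
        =\det\begin{pmatrix}
            I_s-M-L\Xi & -Zv\\
            d^T+b^T\Xi & a^Tv
        \end{pmatrix}
        \qquad\text{for all }v\in\R^n.
    \]
    The slope $\xi_i$ enters only the $i$-th column, and does so affinely.
    A determinant is linear in each column.
\end{proof}

The main result, \cite[Theorem~9]{BB24}, now follows.

\begin{theorem}[Baumg\"artner and Bethke]\label{thm:main}
    For every $\xi\in\conv\D$, the output of AD is the convex combination
    \begin{equation}\label{eq:main}
        \nabla\varphi_\xi(\xo)
        =\sum_{\sigma\in\D}\beta_{\sigma,\xi}\,\nabla\varphi_\sigma(\xo),
        \qquad
        \beta_{\sigma,\xi}\coloneqq\prod_{i\in\alpha}\frac{1+\sigma_i\xi_i}{2}.
    \end{equation}
    If LIKQ holds at $\xo$, then
    $\nabla\varphi_\sigma(\xo)\in\partial_L\varphi(\xo)$ for all $\sigma\in\D$,
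    and hence $\nabla\varphi_\xi(\xo)\in\partial_C\varphi(\xo)$.
\end{theorem}

\begin{proof}
    An affine function $h$ on $[-1,1]$ satisfies
    $h(t)=\frac{1+t}{2}h(1)+\frac{1-t}{2}h(-1)$.
    By Lemma~\ref{lem:affine}, this convex combination can be taken in each
    $\xi_i$, $i\in\alpha$, in turn, which gives~\eqref{eq:main}.
    Under LIKQ, Lemma~\ref{lem:onto} provides for each $\sigma\in\D$ a direction
    $v$ with $Pw[v]=P\sigma$, and Lemma~\ref{lem:ray} shows that
    $\nabla\varphi_\sigma(\xo)$ is a limiting gradient.
\end{proof}

The companion result~\cite[Corollary~7]{BB24} states that there are no other
limiting gradients.
This is a general property of piecewise smooth functions and does not depend on
LIKQ, compare~\cite[Proposition~4.3.1]{Sch12} and~\cite[Proposition~3.1]{HLM26}.
A standard argument is included for completeness.

\begin{corollary}\label{cor:limiting}
    If LIKQ holds at $\xo$, then
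    $\partial_L\varphi(\xo)=\{\nabla\varphi_\sigma(\xo)\mid\sigma\in\D\}$.
\end{corollary}

\begin{proof}
    Only ``$\subseteq$'' remains to be shown.
    By~\eqref{eq:agree}, at each point of $U$ the function $\varphi$ agrees with
    some $\varphi_\sigma$, $\sigma\in\D$.
    Let $\varphi$ be differentiable at $x\in U$ and let $v\in\R^n$.
    One $\varphi_\sigma$ agrees with $\varphi$ at $x+v/k$ for infinitely many
    $k\in\mathbb{N}$, and by continuity also at $x$.
    Thus $v$ is orthogonal to $\nabla\varphi(x)-\nabla\varphi_\sigma(x)$.
    Finitely many hyperplanes do not cover $\R^n$, so
    $\nabla\varphi(x)=\nabla\varphi_\sigma(x)$ for some $\sigma\in\D$.
    Given points of differentiability $x_k\to\xo$, the same $\sigma$ serves for a
    subsequence, along which $\nabla\varphi(x_k)\to\nabla\varphi_\sigma(\xo)$.
\end{proof}

\begin{remark}
    If only the inclusion $\nabla\varphi_\xi(\xo)\in\partial_C\varphi(\xo)$ is
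    wanted, Lemma~\ref{lem:onto} suffices, without signatures or convex
    combinations.
    By~\cite[Theorem~2.5.1]{Cla90}, Definition~\ref{def:clarke} agrees with
    Clarke's definition: $g\in\partial_C\varphi(\xo)$ if and only if
    \[
        g^Tv\le\limsup_{x\to\xo,\ t\searrow0}\frac{\varphi(x+tv)-\varphi(x)}{t}
        \qquad\text{for all }v\in\R^n.
    \]
    Given $v$, put $q\coloneqq A_\xi^{-1}Zv$, so that $q=Zv+L\Xi q+Mq$.
    Every $\xi_i\in[-1,1]$ is a secant slope of the absolute value:
    $p_i\coloneqq\frac12(\xi_i\abs{q_i}-q_i)$ satisfies
    $\abs{p_i+q_i}-\abs{p_i}=\xi_iq_i$.
    Choose $u$ with $w[u]_i=p_i$ for $i\in\alpha$ by Lemma~\ref{lem:onto}.
    Then $\rho(w[u]+q)=\rho(w[u])+\Xi q$, and~\eqref{eq:dir} gives
    $w[u+v]=w[u]+q$.
    The required inequality follows from
    \[
        \lim_{t\searrow0}\frac{\varphi(\xo+tu+tv)-\varphi(\xo+tu)}{t}
        =a^Tv+b^T\Xi q+d^Tq=\nabla\varphi_\xi(\xo)^Tv .
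    \]
\end{remark}

\section{Batch Gradients in Deep Learning}\label{sec:nns}

Training objectives are averages
\[
    \Phi\coloneqq\frac{1}{\abs{\J}}\sum_{j\in\J}\varphi^{[j]}
\]
over a finite batch $\J$, where each $\varphi^{[j]}$ is abs-smooth with $s$
switching variables.
A superscript $[j]$ marks the quantities that belong to $\varphi^{[j]}$.
Suppose that one vector $\zeta\in[-1,1]^s$ of slopes at zero is used for all
samples.
Then AD returns
\[
    G(\zeta)\coloneqq\frac{1}{\abs{\J}}\sum_{j\in\J}
    \nabla\varphi^{[j]}_{\xi^{[j]}}(\xo),
    \qquad\text{where}\quad
    \xi^{[j]}_k\coloneqq
    \begin{cases}
        \zeta_k & \text{if }k\in\alpha^{[j]},\\
        \sigo^{[j]}_k & \text{otherwise.}
    \end{cases}
\]
The combined evaluation procedure may violate LIKQ.
To obtain~\cite[Theorem~10]{BB24}, it is enough to replace Lemma~\ref{lem:onto}
by one direction that serves all samples.
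As in~\cite{BB24}, each component is made to dominate the earlier ones.
Powers of a single parameter achieve this, in the manner of polynomial
escape~\cite{Gri13}.

\begin{theorem}[Baumg\"artner and Bethke]\label{thm:batch}
    Assume that some $Z^\dagger\in\R^{n\times s}$ satisfies
    $Z^{[j]}Z^\dagger=I_s$ for all $j\in\J$.
    Then $G(\tau)\in\partial_L\Phi(\xo)$ for all $\tau\in\{-1,1\}^s$, and
    $G(\zeta)\in\partial_C\Phi(\xo)$ for all $\zeta\in[-1,1]^s$.
\end{theorem}

\begin{proof}
    Let $v\coloneqq Z^\dagger(\tau_1R,\tau_2R^2,\dots,\tau_sR^s)^T$.
    Forward substitution in~\eqref{eq:dir} gives
    $w^{[j]}[v]_k=\tau_kR^k+O(R^{k-1})$ as $R\to\infty$.
    Fix $R$ so large that $\sign(w^{[j]}[v])=\tau$ for all $j\in\J$.
    Then Lemma~\ref{lem:ray} applies to all $\varphi^{[j]}$ along the same ray,
    and averaging shows $G(\tau)\in\partial_L\Phi(\xo)$.
    By Lemma~\ref{lem:affine}, $G$ is affine in each $\zeta_k$.
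    As in the proof of Theorem~\ref{thm:main}, $G(\zeta)$ is therefore a convex
    combination of the vectors $G(\tau)$.
\end{proof}

For a feed forward ReLU network with $T$ hidden layers, $x$ collects the weights
$W^{(\ell)}$ and the biases $\theta^{(\ell)}$ of all layers.
The switching equation for a sample $u^{[j]}$ reads
\begin{align*}
    z^{(1)}&=W^{(1)}u^{[j]}+\theta^{(1)},\\
    z^{(\ell)}&=\tfrac12W^{(\ell)}\bigl(z^{(\ell-1)}+\abs{z^{(\ell-1)}}\bigr)
    +\theta^{(\ell)},\qquad \ell=2,\dots,T,
\end{align*}
and the loss $\varphi^{[j]}$ is assumed to be a $C^1$ function of $x$ and
$\relu(z^{(T)})$.
This leads to~\cite[Corollary~11]{BB24}.

\begin{corollary}
    For such a network, AD with sample-independent slopes $\zeta\in[-1,1]^s$
    returns a Clarke gradient of the batch loss $\Phi$ at every parameter vector.
\end{corollary}

\begin{proof}
    The columns of $Z^{[j]}$ that belong to $\theta^{(1)},\dots,\theta^{(T)}$
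    form the matrix $I_s$.
    Hence Theorem~\ref{thm:batch} applies, with $Z^\dagger$ the embedding of
    $\R^s$ into these coordinates.
\end{proof}

\section{Concluding remarks}

The proof separates the roles of the two hypotheses.
The triangular structure of the evaluation procedure gives $\det A_\xi=1$, and
with it the convex combination~\eqref{eq:main}.
LIKQ ensures that $Pw[v]$ takes every definite sign pattern, and this is all that
Theorem~\ref{thm:main} and Corollary~\ref{cor:limiting} use of it.
The latter property is strictly weaker.
For $z[x]=(x_1,x_2,\abs{x_1}-\abs{x_2})$ there are three active indices at the
origin of $\R^2$, so LIKQ fails.
Yet the directions $(\pm2,\pm1)$ and $(\pm1,\pm2)$ realize all eight sign
patterns, and AD returns a Clarke gradient there for every $f$.

\end{document}
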